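\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\attn}{attn}
\newcommand{\gattn}{\operatorname{g-attn}}
\newcommand{\step}[2]{\smallskip\noindent\emph{Step #1: #2.}}

\title{Filterformers Approximate Conditionally Gaussian Filters:\\ A Short Proof by Colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
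\maketitle

\begin{abstract}
Horvath, Kratsios, Limmer and Yang introduced continuous-time transformers, called \emph{Filterformers}, and showed that they approximate the optimal filter of a conditionally Gaussian system in the $2$-Wasserstein distance, uniformly on regular compact sets of paths. We give a short proof that uses only the classical filtering equations and elementary analysis. We colour a net of reference paths, let the attention layer record two numbers per colour, and write down the network as one max--min formula. No embedding theorem or universal approximation theorem is needed. The proof covers all compact doubling sets of paths at once, and the width, encoding dimension and decoding dimension are independent of the accuracy. One clause of the original statement needs a correction: its depth bounds are false for arbitrarily rough paths. We prove them whenever the paths share a H\"older, or just logarithmic, modulus of continuity.
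\end{abstract}

\section{Introduction}

Tracking a vehicle from radar returns and inferring the drift of an asset from its price are both instances of \emph{stochastic filtering}. A signal $X$ is hidden, a related process $Y$ is observed, and one wants the law of $X_t$ given the observations up to time $t$. For linear systems the answer is the Kalman--Bucy filter \cite{KB}. Liptser and Shiryaev \cite[Chapter 12]{LS} extended it to the \emph{conditionally Gaussian} systems
\begin{equation}\label{eq:system}
dX_t=(a_0+a_1X_t)\,dt+b\,dW_t,\qquad dY_t=(A_0+A_1X_t)\,dt+B\,dW_t,\qquad 0\le t\le T.
\end{equation}
Here $X_t\in\R^{d_X}$, $Y_t\in\R^{d_Y}$, $W$ is a Brownian motion in $\R^{d_X+d_Y}$, and each coefficient is a non-anticipative, possibly non-linear, functional of $(t,Y)$.

Motivated by deep Kalman filters \cite{KSS}, Horvath, Kratsios, Limmer and Yang \cite{HKLY} introduced the \emph{Filterformer} (FF). Their main theorem says that FFs approximate the filter of \eqref{eq:system} uniformly on regular compact sets of paths, while encoding each path by a number of features that does not grow with the accuracy. Goel and Bartlett \cite{GB} proved a related result for the discrete-time Kalman filter.

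The proof in \cite{HKLY}, which is the only one we know, has sixteen lemmas. It embeds each of three types of domain in Euclidean space by a separate argument, drawing on a theorem of Katz and Katz \cite{KK}, Gromov's systolic inequality and the Johnson--Lindenstrauss lemma. It then equips the Gaussian parameters with the quantizable and approximately simplicial structure of \cite{AKP}. Finally, it feeds quantitative universal approximation theorems, such as \cite{KP}, into the transfer principle of \cite{KLLHD}. This raises a question: \emph{can the approximating Filterformer simply be written down?} We show that it can, and that none of these tools is needed.

\paragraph{Main Result.}
Theorem~\ref{thm:main} proves the approximation statement of \cite[Theorem 1]{HKLY}, with its bounds on the width and on the encoding and decoding dimensions, for a larger class of domains. It also bounds the depth in terms of the modulus of continuity of the paths. This gives the depth bounds of \cite{HKLY} as soon as that modulus is logarithmic or better.

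We do not prove those depth bounds for arbitrary continuous paths, because in that generality they are false, even for a domain with one path (Proposition~\ref{prop:counter}). The stability estimate behind them in \cite{HKLY} is stated for $C^1$ paths only.

\paragraph{Technical Contributions.}
The main point is that the encoder need not be an embedding. It only has to reveal which reference paths are close to the input. Colour the reference paths so that paths of the same colour are far apart. Then at most one path of each colour is close to the input, and two linear measurements identify it. Boundedly many colours suffice, whatever the accuracy. We also shorten the stability analysis to one matrix identity, one integration by parts, and Gr\"onwall's inequality.

\paragraph{Connections to Earlier Work.}
The division into a stability result and an approximation result follows \cite{HKLY}. The devices that we combine are known. Colouring a net is the first step in the proof of Assouad's embedding theorem \cite{As}. Recovering a one-sparse vector $\varphi$ from $\sum_n\varphi_n$ and $\sum_nn\varphi_n$ is folklore in coding and streaming; see \cite{BHK} for sparse recovery by ReLU networks. Max--min approximants go back to the lattice form of the Stone--Weierstrass theorem, and are used for networks in \cite{HS,HGK}. Lemma~\ref{lem:net} uses the register model and difference quotients of Kidger and Lyons \cite{KL}, the mollification argument of \cite{LLPS}, and the Newton--Schulz iteration \cite[Chapter 5]{Hi}; other emulations of ReLU appear in \cite{Ho,ZLZ}. Integrating by parts to obtain a pathwise filter is Clark's idea \cite{Cl}, and \eqref{eq:joseph} is the Joseph form of the Riccati equation \cite{BJ}.

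\subsection{Organization of Paper}
Section~\ref{s:setting} states the assumptions and Section~\ref{s:model} recalls the model. Section~\ref{s:main} deduces the theorem from two propositions, which are proved in Section~\ref{s:proofs} after a brief discussion. The appendix contains two counterexamples and is not used in the proof.

\section{The Setting}\label{s:setting}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|y\|_T=\max_{t\le T}|y_t|$. For a compact set $K\subset C([0,T],\R^{d_Y})$, we give $Q=[0,T]\times K$ the metric $\max\{|t-t'|,\|y-y'\|_T\}$. The modulus of continuity of a map $z$ on $Q$ is denoted by $\Omega_z$.

Let $\cG$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\R^{d_X}$ and $\Sigma$ symmetric positive definite. It is an open convex subset of $\R^D$, where $D=d_X+d_X(d_X+1)/2$. We write $\cN(\mu,\Sigma)$ for the corresponding Gaussian law and $\cW_p$ for the $p$-Wasserstein distance. Constants $C$ may change from line to line, but never depend on the accuracy or on the point of $Q$.

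\subsection{Conditions on the Partially Observed System}

The filtering equations driven by a path $y$ are
\begin{align}
d\mu_t&=(a_0-HA_0+\beta\mu_t)\,dt+H\,dy_t,\label{eq:mean}\\
\dot\Sigma_t&=a_1\Sigma_t+\Sigma_ta_1^\top+bb^\top-HBB^\top H^\top,\label{eq:cov}
\end{align}
where all coefficients are evaluated at $(t,y)$, and
\[
H=(bB^\top+\Sigma_tA_1^\top)(BB^\top)^{-1},\qquad \beta=a_1-HA_1 .
\]

\begin{assumption}[Dynamics]\label{ass:dyn}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For each $t$, the law of $X_t$ given $(Y_s)_{s\le t}$ is almost surely $\cN(\mu_t,\Sigma_t)$, where $(\mu,\Sigma)$ is a continuous adapted It\^o solution of \eqref{eq:mean}--\eqref{eq:cov} with $y=Y$.
\item The maps $a_0,a_1,A_0,A_1,bb^\top,bB^\top,(BB^\top)^{-1}$ are Lipschitz on $[0,T]\times K$ for every compact $K$.
\item The initial value $(\mu_0,\Sigma_0)$ is a Lipschitz $\cG$-valued function of $y_0$.
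\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumption 1]{HKLY}. Under that assumption, (i) is the classical theorem of Liptser and Shiryaev \cite[Theorems 12.6 and 12.7]{LS}, which is also the starting point of \cite{HKLY}. The maps in (ii) are assumed there to be locally Lipschitz in the path, uniformly in time, and globally Lipschitz in time.\footnote{We read ``globally'' as meaning that one constant serves all paths. Without uniformity on compact sets the filter need not even be continuous; see Remark~\ref{rem:uniform}.} This gives (ii) by compactness. Condition (iii) is assumed there as well.

\subsection{Source Spaces: Doubling Sets of Paths}

\begin{assumption}[Domain]\label{ass:dom}
The set $K$ is compact and non-empty, and there are $k\ge0$ and $C_K$ with the following property. For $0<h\le r$, a subset of $K$ of diameter at most $r$ whose points are at least $h$ apart has at most $C_K(r/h)^k$ points.
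\end{assumption}

This is the usual doubling condition. It holds for each of the three kinds of domain allowed in \cite[Assumption 2]{HKLY}.
\begin{enumerate}[label=(\roman*)]
\item \emph{Finite sets} satisfy it with $k=0$.
\item \emph{Compact sets of piecewise linear paths with fixed knots} lie in a normed space of some finite dimension $k$. There, comparing volumes of balls gives $C_K=3^k$.
\item \emph{Isometric copies of compact connected Riemannian $k$-manifolds} are finite unions of bi-Lipschitz images of subsets of $\R^k$. Both operations preserve the counting bound, up to the value of $C_K$.
\end{enumerate}
We measure the time regularity of $K$ by
\[
\omega(h)=h+\sup\{|y_t-y_s|:\ y\in K,\ |t-s|\le h\}.
\]
Clearly $\omega(2h)\le2\omega(h)$, and $\omega(h)\to0$ as $h\to0$ by the Arzel\`a--Ascoli theorem.

\section{The Model}\label{s:model}

We use the architecture of \cite[Section 3]{HKLY} unchanged. Scalar functions act on vectors coordinatewise.

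\paragraph{Phase 1: Pathwise Attention.}
Given reference paths $y^1,\dots,y^m$ and times $t_1,\dots,t_r$, put\footnote{The formula in \cite[Definition 1]{HKLY} prints $\|\cdot\|_t$. The map is declared there to depend on the path alone, and its embedding property is proved using $\|\cdot\|_T$.}
\begin{align*}
\operatorname{sim}(y)&=\operatorname{Softmax}\Big(\mathsf A\ReLU\big(\mathsf B\,(\|y-y^n\|_T)_{n=1}^m+\mathsf b\big)+\mathsf a\Big)\in\R^S,\\
\operatorname{pos}(y)&=\mathsf U\,(y_{t_1},\dots,y_{t_r})^\top+\mathsf V\in\R^{S\times d_Y},\\
\attn(t,y)&=\big(t,\ \mathsf C\operatorname{vec}(\operatorname{sim}(y)\odot\operatorname{pos}(y))\big)\in\R^{1+N}.
\end{align*}
The sans-serif letters are arbitrary matrices and vectors, with $\mathsf A$ square. Here $\operatorname{Softmax}(x)_n=e^{x_n}/\sum_je^{x_j}$, the product $\odot$ multiplies row $n$ by $\operatorname{sim}(y)_n$, and $\operatorname{vec}$ lists the entries of a matrix. The integer $N$ is the \emph{encoding dimension}.

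\paragraph{Phase 2: Multi-Layer Perceptron.}
An MLP of \emph{depth} $J$ is a map $L_J\circ\sigma\circ L_{J-1}\circ\dots\circ\sigma\circ L_0$ with affine $L_j$. Its \emph{width} is the largest input dimension of an $L_j$. As in \cite{HKLY}, we impose the following condition.

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma:\R\to\R$ is continuous, is not affine, and has a non-zero derivative at some point.
\end{assumption}

\paragraph{Phase 3: Geometric Attention.}
Let $P_\Delta$ be the Euclidean projection of $\R^{N'}$ onto the probability simplex. Given \emph{atoms} $\zeta_1,\dots,\zeta_{N'}\in\cG$, put
\[
\gattn(x)=\cN\Big(\sum_{i=1}^{N'}P_\Delta(x)_i\,\zeta_i\Big).
\]
The integer $N'$ is the \emph{decoding dimension}. In \cite{HKLY} the covariance of an atom is written as $\Gamma^\top\Gamma$, which is possible for every atom in $\cG$.

\begin{definition}[Filterformer]
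An FF is a map $\hat F=\gattn\circ\hat g\circ\attn$, where $\hat g:\R^{1+N}\to\R^{N'}$ is an MLP. Its depth and width are those of $\hat g$.
\end{definition}

\section{Main Result}\label{s:main}

Let $f(t,y)=\mathbb P(X_t\in\cdot\mid y_{[0:t]})$ denote the optimal filter along the path $y$. It is the Gaussian law given by \eqref{eq:mean}--\eqref{eq:cov}; Proposition~\ref{prop:stab} shows that it is defined for every continuous $y$.

\begin{theorem}[Filterformers Approximate the Optimal Filter]\label{thm:main}
Under Assumptions~\ref{ass:dyn}--\ref{ass:act} there are constants $C,N,N'$ with the following property. For every $0<h\le1/2$ there is an FF $\hat F$ with encoding dimension $N$, decoding dimension $N'$ and width at most $N+N'+3$ such that
\begin{equation}\label{eq:main}
\max_{0\le t\le T,\ y\in K}\cW_p\big(f(t,y),\hat F(t,y)\big)\le C\omega(h)\qquad(1\le p\le2).
\end{equation}
Its depth is at most
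\begin{equation}\label{eq:depth}
Ch^{-k-1}\quad\text{if }\sigma=\ReLU,\qquad\qquad Ch^{-k-1}\log(1/h)\quad\text{if }\sigma\in C^2(\R).
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\varepsilon>0$, some FF has error less than $\varepsilon$, with $N$, $N'$ and the width independent of $\varepsilon$.
\item If $\omega(h)=O(h^\alpha)$ for some $\alpha\in(0,1]$, all estimates in Table~\ref{tab} can be met, with $N'=O(1)$.
\item If only $\omega(h)=O(1/\log(1/h))$, all estimates quoted from \cite{HKLY} in Table~\ref{tab} can still be met.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Complexity at error $\varepsilon$. In every row, \cite[Theorem 1]{HKLY} also requires $N=O(1)$ and $N'=O(\varepsilon^{-1})$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Activation & Depth in \cite{HKLY} & Width in \cite{HKLY} & Depth in Theorem~\ref{thm:main}(ii)\\
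\midrule
ReLU & $O(\varepsilon^{-N'})$ & $O(\varepsilon^{-N'})$ & $O(\varepsilon^{-(k+1)/\alpha})$\\
Smooth, non-polynomial & $O(\varepsilon^{-4N'-1})$ & $N+N'+3$ & $O(\varepsilon^{-(k+1)/\alpha}\log\varepsilon^{-1})$\\
Polynomial, non-affine & $O(\varepsilon^{-8N'-6})$ & $N+N'+4$ & $O(\varepsilon^{-(k+1)/\alpha}\log\varepsilon^{-1})$\\
Non-smooth, non-polynomial & finite & $N+N'+3$ & finite\\
\bottomrule
\end{tabular}
\end{table}

Part (ii) includes all the piecewise linear domains, with $\alpha=1$. It also includes every finite set of H\"older paths, such as $C^1$ paths or Brownian sample paths.

\subsection{Proof Overview}

The first proposition concerns only the filter, and the second only the model.

\begin{proposition}[Stability of the Optimal Filter]\label{prop:stab}
Under Assumption~\ref{ass:dyn}, equations \eqref{eq:mean}--\eqref{eq:cov}, read in the Riemann--Stieltjes sense, have a unique continuous solution $z(t,y)=(\mu_t(y),\Sigma_t(y))$ for every continuous path $y$. It takes values in $\cG$, and $\cN(z(t,Y))$ is almost surely the conditional law of $X_t$. For every compact $K$, the restriction of $z$ to $Q$ satisfies
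\[
\Omega_z(\delta)\le C\omega(\delta)\qquad(0<\delta\le1).
\]
\end{proposition}

Thus $f=\cN\circ z$. Being continuous on compact sets, it is continuous everywhere. It is therefore the unique continuous extension of the filter along $C^1$ paths studied in \cite{HKLY}.

\begin{proposition}[Approximation by Filterformers]\label{prop:approx}
Suppose that Assumptions~\ref{ass:dom} and~\ref{ass:act} hold, and let $z:Q\to\cG$ be any continuous map. There are constants $C,N,N'$ such that, for every $0<h\le1/2$, some FF with dimensions $N,N'$, width at most $N+N'+3$ and depth as in \eqref{eq:depth} satisfies
\[
\cW_2\big(\cN\circ z,\hat F\big)\le C\big(\Omega_z(2h)+h\big)\quad\text{on }Q.
\]
Moreover, $N'$ can be increased at will without changing $N$, the depth, the width or $\hat F|_Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two propositions give \eqref{eq:main} and \eqref{eq:depth}, because $\cW_p\le\cW_2$ and $\Omega_z(2h)+h\le C\omega(h)$. Part (i) follows from $\omega(h)\to0$.

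For (ii), let $h$ be a small multiple of $\varepsilon^{1/\alpha}$. This gives the last column of Table~\ref{tab}. Increase $N'$, if necessary, to a constant larger than $(k+1)/\alpha$. For (iii), take $h=e^{-C/\varepsilon}$ with $C$ large, so that the bounds \eqref{eq:depth} are $e^{O(1/\varepsilon)}$, and increase $N'$ to $\max\{N',\lceil1/\varepsilon\rceil\}$. In both cases the bounds \eqref{eq:depth} are $O(\varepsilon^{-N'})$, and the width is a constant not exceeding $N+N'+3$. This gives every entry quoted from \cite{HKLY}.
\end{proof}

\section{Discussion and Future Work}

In \cite{HKLY} the depth bounds are derived from Lipschitz continuity of $f$ on $Q$. Whenever that property holds, $z$ is Lipschitz too, since means and covariances are locally Lipschitz for $\cW_2$. Proposition~\ref{prop:approx} then gives the whole table, with $\alpha=1$ and no condition on $\omega$.

We do not reprove the separate result of \cite{HKLY} that a single attention layer embeds each of their domains in a bi-Lipschitz way. Our encoder has a fixed output dimension, as the theorem requires, but it uses $O(h^{-k})$ reference paths. The theorem does not restrict this number, which is of lower order than the bounds \eqref{eq:depth}. As in \cite{HKLY}, the size of the weights is not controlled. A version with bounded weights would be useful for statistical guarantees.

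\section{Proofs}\label{s:proofs}

\subsection{Stability of the Filter -- Proof of Proposition~\ref{prop:stab}}

Fix a compact $K$. Since $K$ may be any single path, existence on $K$ gives existence everywhere.

\step{1}{The covariance}
The right side of \eqref{eq:cov} is a quadratic polynomial in $\Sigma$ whose coefficients are Lipschitz on $Q$. So each $y$ has a unique maximal solution, which is symmetric. Since $HBB^\top=bB^\top+\Sigma A_1^\top$, the equation can be rewritten as
\begin{equation}\label{eq:joseph}
\dot\Sigma=\beta\Sigma+\Sigma\beta^\top+(b-HB)(b-HB)^\top.
\end{equation}
Let $\dot\Phi=\beta\Phi$, with $\Phi_0$ the identity. By \eqref{eq:joseph}, the derivative of $\Phi^{-1}\Sigma\Phi^{-\top}$ is positive semi-definite. Hence $\Sigma_t\succeq\Phi_t\Sigma_0\Phi_t^\top\succ0$, and in particular $|\Sigma_t|\le\tr\Sigma_t$.

Dropping the last term of \eqref{eq:cov} now gives $\tr\dot\Sigma\le C(1+\tr\Sigma)$. So $\Sigma$ exists on $[0,T]$ and is bounded on $Q$. For bounded $\Sigma$, the right side of \eqref{eq:cov} is bounded and is Lipschitz in $(y,\Sigma)$. Thus $\Sigma$ is Lipschitz in $t$ and, by Gr\"onwall's inequality, in $y$. It follows that $\Sigma$, $H$, $\beta$ and $a_0-HA_0$ are all Lipschitz on $Q$.

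\step{2}{The integral against the observations}
For a Lipschitz matrix function $G$ and a continuous path $x$, integration by parts gives $\int_s^tG\,dx=G_t(x_t-x_s)-\int_s^t\dot G_r(x_r-x_s)\,dr$. Therefore
\begin{equation}\label{eq:ibp}
\Big|\int_s^tG\,dx\Big|\le\big(\|G\|_T+(t-s)\Lip(G)\big)\max_{s\le r\le t}|x_r-x_s|.
\end{equation}
Write $H^y=H(\cdot,y)$ and $I(t,y)=\int_0^tH^y\,dy$. By \eqref{eq:ibp}, $I$ is bounded on $Q$. For two points of $Q$ at distance at most $\delta\le1$,
\[
I(t',y')-I(t,y)=\int_t^{t'}H^{y'}dy'+\int_0^tH^{y'}d(y'-y)+\int_0^t(H^{y'}-H^y)\,dy .
\]
By \eqref{eq:ibp}, the first term is at most $C\omega(\delta)$ in norm and the second at most $C\delta$. The third integrand has supremum at most $C\delta$ and Lipschitz constant at most $C$. Cut $[0,t]$ into at most $\lceil T/\delta\rceil$ intervals of length at most $\delta$. By \eqref{eq:ibp}, each contributes at most $C\delta\,\omega(\delta)$. Hence $\Omega_I(\delta)\le C\omega(\delta)$.

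\step{3}{The mean}
Equation \eqref{eq:mean} reads
\begin{equation}\label{eq:volterra}
\mu_t(y)=\mu_0(y_0)+I(t,y)+\int_0^t\big(a_0-HA_0+\beta\mu_s(y)\big)\,ds .
\end{equation}
This is a linear ordinary differential equation for $\mu-I$. It has a unique solution, which is bounded on $Q$. By \eqref{eq:volterra} and Step 2, $|\mu_t(y)-\mu_{t'}(y)|\le C\omega(\delta)$ when $|t-t'|\le\delta$. When $\|y-y'\|_T\le\delta$, subtracting two copies of \eqref{eq:volterra} gives
\[
|\mu_t(y)-\mu_t(y')|\le C\omega(\delta)+C\int_0^t|\mu_s(y)-\mu_s(y')|\,ds .
\]
Gr\"onwall's inequality completes the bound on $\Omega_z$.

Finally, take $y=Y$. By uniqueness, the covariance in Assumption~\ref{ass:dyn}(i) is $\Sigma_t(Y)$. The It\^o integral $\int_0^tH^Y dY$ equals $I(t,Y)$ almost surely, since both are limits of the same left-point Riemann sums. So the conditional mean solves \eqref{eq:volterra} and equals $\mu_t(Y)$. \qed

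\subsection{Approximation by Filterformers -- Proof of Proposition~\ref{prop:approx}}

We need one fact about MLPs, which is proved in Section~\ref{s:net}.

\begin{lemma}[Narrow Networks for Max--Min Formulas]\label{lem:net}
Let each coordinate of $g:\R^d\to\R^q$ be a maximum of $M$ terms, each a minimum of five affine functions. Suppose that these functions take values in $[-R,R]$ on a compact set $E$, where $R\ge1$, and let $0<\eta\le1/2$. Under Assumption~\ref{ass:act}, some MLP of width at most $d+q+c_0$ is within $\eta$ of $g$ on $E$ in each coordinate, where $c_0$ is an absolute constant. Its depth is $O(qM)$ if $\sigma=\ReLU$, and $O(qM\log(MR/\eta))$ if $\sigma\in C^2(\R)$.
\end{lemma}

\step{1}{A fixed decoder}
The set $Z=z(Q)$ is compact and $\cG$ is open. Choose $\rho>0$ so that the open $\rho$-neighbourhood of $Z$ in the maximum norm lies in $\cG$. Take as atoms the points $\zeta_1,\dots,\zeta_q$ of the lattice $\rho\mathbb Z^D$ in this neighbourhood, and put
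\[
w_i(t,y)=\prod_{j=1}^D\ReLU\big(1-|z_j(t,y)-\zeta_{ij}|/\rho\big)\in[0,1].
\]
These are the weights of multilinear interpolation at $z(t,y)$; all other lattice points have weight zero. Such interpolation reproduces affine functions, so $\sum_iw_i=1$ and $\sum_iw_i\zeta_i=z$. The weights are also Lipschitz functions of $z$. Hence
\begin{equation}\label{eq:decoder}
\gattn\circ w=\cN\circ z,\qquad\Omega_w\le C\Omega_z .
\end{equation}
Coupling two Gaussians through the same standard normal vector gives
\[
\cW_2\big(\cN(\mu,\Sigma),\cN(\mu',\Sigma')\big)^2\le|\mu-\mu'|^2+|\Sigma^{1/2}-\Sigma'^{1/2}|^2 .
\]
The square root is smooth on positive definite matrices, so $\cN$ is Lipschitz on the convex hull of the atoms. Since $P_\Delta$ is $1$-Lipschitz, $\gattn$ is Lipschitz on $\R^q$. Nothing so far depends on $h$, and it remains to approximate $w$.

\step{2}{Two numbers per colour}
Let $y^1,\dots,y^m$ be a maximal subset of $K$ whose points are at least $h$ apart. Every $y\in K$ is within $h$ of some $y^n$. By Assumption~\ref{ass:dom}, $m\le Ch^{-k}$, and at most $\chi=\lceil8^kC_K\rceil$ of these paths lie within $4h$ of any one of them, itself included. So we can greedily assign colours $c(n)\in\{1,\dots,\chi\}$ such that distinct paths of the same colour are more than $4h$ apart. Define
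\[
\varphi_n(y)=\ReLU\Big(2-\frac{\|y-y^n\|_T}{h}\Big),\qquad
u_c=\sum_{n:\,c(n)=c}\varphi_n,\qquad
v_c=\sum_{n:\,c(n)=c}n\,\varphi_n .
\]
We encode $y$ by $(u(y),v(y))\in\R^N$, where $N=2\chi$ does not depend on $h$.

For each $y$, at most one $\varphi_n(y)$ of each colour is non-zero. Consider
\[
\psi_n(u,v)=u_{c(n)}-|v_{c(n)}-n\,u_{c(n)}|
\]
at the code of $y$. It equals $(1-|n'-n|)\varphi_{n'}(y)$ if $\varphi_{n'}(y)>0$ for some $n'$ of colour $c(n)$, and it is zero otherwise. Therefore
\begin{equation}\label{eq:psi}
\psi_n\ge1\ \text{ if }\|y-y^n\|_T\le h,\qquad\qquad\psi_n\le0\ \text{ if }\|y-y^n\|_T\ge2h .
\end{equation}

\step{3}{The formula}
With $n\in\{1,\dots,m\}$ and $l\in\{0,\dots,\lfloor T/h\rfloor\}$, put
\begin{equation}\label{eq:formula}
g_i(t,u,v)=\max_{n,l}\ \min\big\{w_i(lh,y^n),\ \psi_n(u,v),\ 2-|t/h-l|\big\}.
\end{equation}
We claim that
\begin{equation}\label{eq:error}
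|g_i(t,u(y),v(y))-w_i(t,y)|\le\Omega_w(2h)\qquad\text{on }Q.
\end{equation}
Some $(lh,y^n)$ is within $h$ of $(t,y)$. By \eqref{eq:psi} and $w_i\le1$, its term in \eqref{eq:formula} equals $w_i(lh,y^n)$. This gives the lower bound on $g_i$. For the upper bound, a term whose point $(lh,y^n)$ is within $2h$ of $(t,y)$ is at most $w_i(lh,y^n)\le w_i(t,y)+\Omega_w(2h)$. By \eqref{eq:psi}, every other term is at most $0\le w_i(t,y)$. This proves \eqref{eq:error}.

Since $-|x|=\min\{x,-x\}$, each of the $M=O(h^{-k-1})$ terms in \eqref{eq:formula} is a minimum of five affine functions of $(t,u,v)$. On the compact set $E=\{(t,u(y),v(y)):(t,y)\in Q\}$ these functions are bounded by $R=2+2m+T/h$. Lemma~\ref{lem:net}, with $\eta=h$, gives an MLP $\hat g$ within $h$ of $g$ on $E$ in each coordinate. Its width is at most $1+N+q+c_0$ and its depth satisfies \eqref{eq:depth}.

\step{4}{Attention computes the code}
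Take $S=m+1$, and choose $\mathsf B,\mathsf b$ so that the ReLU layer of $\operatorname{sim}$ outputs $(\varphi_1,\dots,\varphi_m,0)$. Let $\mathsf A$ be $\lambda$ times the identity and let $\mathsf a=0$. Since $0\le\varphi_n\le2$,
\[
\frac{m+1}{\lambda}\big(\operatorname{sim}_n-\operatorname{sim}_{m+1}\big)
=\frac{m+1}{1+\sum_je^{\lambda\varphi_j}}\cdot\frac{e^{\lambda\varphi_n}-1}{\lambda}\longrightarrow\varphi_n
\]
uniformly as $\lambda\to0$. Let $\mathsf U=0$ and let all entries of $\mathsf V$ be $1$. Then $\mathsf C$ can apply any linear map to $\operatorname{sim}$. As $(u,v)$ is linear in $\varphi$, we can make $\attn(t,y)$ uniformly as close to $(t,u(y),v(y))$ as we wish.

The map $\hat g$ is uniformly continuous near $E$. So, for small $\lambda$, \eqref{eq:error} gives
\[
|(\hat g\circ\attn)_i-w_i|\le\Omega_w(2h)+2h\qquad\text{on }Q.
\]
By \eqref{eq:decoder} and the Lipschitz continuity of $\gattn$, the FF $\hat F=\gattn\circ\hat g\circ\attn$ has the required error.

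\step{5}{Increasing $N'$}
Recall that $P_\Delta(x)_i=\ReLU(x_i-\theta)$, where $\theta$ is the unique number that makes these entries sum to one. In particular $\theta\ge x_1-1$. Append to $\hat g$ any number of constant outputs smaller than $\min_Q(\hat g\circ\attn)_1-1$, each with atom $\zeta_1$. They receive weight zero on $Q$ and need no hidden neurons. This proves the last assertion of the proposition. Taking $N'=q+c_0$ gives the bound on the width. \qed

\subsection{Narrow Networks -- Proof of Lemma~\ref{lem:net}}\label{s:net}

For a continuous $\gamma:\R\to\R$, a \emph{$\gamma$-program} is a finite sequence of operations on a fixed list of real registers. Each operation is either an affine map of the registers or a \emph{gate}, which applies $\gamma$ to one register. Our programs keep the input in $d$ registers, build the output in $q$ registers, and reuse an absolutely bounded number $c_0$ of scratch registers. Composition of continuous maps preserves locally uniform convergence. So, in a fixed program, replacing operations by locally uniform approximants changes the output on $E$ as little as we wish.

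\step{1}{From maxima and minima to squares}
Keeping $q$ running maxima and one running minimum, we evaluate each $g_i$ by at most $5M$ operations of the form
\begin{equation}\label{eq:maxmin}
(x,x')\mapsto\tfrac12\big(x+x'\pm|x-x'|\big).
\end{equation}
If $\sigma=\ReLU$, then $|x|=\sigma(x)+\sigma(-x)$. We then have a $\sigma$-program with $O(qM)$ gates and can go to Step 3.

Otherwise, define odd polynomials by $s_0(x)=x$ and $s_{j+1}=s_j(3-s_j^2)/2$. For $0<x\le1$ we have $0<s_j\le1$ and
\[
\frac{1-s_{j+1}}{s_{j+1}}=\frac{2-s_j-s_j^2}{3-s_j^2}\cdot\frac{1-s_j}{s_j}\le\frac23\cdot\frac{1-s_j}{s_j}.
\]
Thus $x(1-s_J)\le x(1-s_J)/s_J\le(2/3)^J$. By symmetry,
\[
0\le x\,s_J(x)\le|x|\le x\,s_J(x)+(2/3)^J\qquad(|x|\le1).
\]
In \eqref{eq:maxmin}, replace the absolute value by the polynomial $x\mapsto x\,s_J(x/(2R))$. On $[-R,R]^2$ the new operation returns a value between its arguments, and differs from the old one by at most $R(2/3)^J$. So all running maxima and minima stay in $[-R,R]$. Since $\max$ and $\min$ are $1$-Lipschitz for the maximum norm, the errors at most add up. Their total is at most $5MR(2/3)^J\le\eta/2$ for some $J=O(\log(MR/\eta))$. Computing $s_J$ by its recursion, and products by $4xx'=(x+x')^2-(x-x')^2$, we obtain a program with $O(qMJ)$ squaring gates.

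\step{2}{From squares to $\sigma$}
If $\tau\in C^2(\R)$ is not affine, choose $a$ with $\tau''(a)\ne0$. Then
\[
\frac{\tau(a+rx)+\tau(a-rx)-2\tau(a)}{r^2\tau''(a)}\longrightarrow x^2
\]
locally uniformly as $r\to0$. If $\sigma\in C^2(\R)$, take $\tau=\sigma$, so that each square costs two $\sigma$-gates at any accuracy.

For general $\sigma$, let $\tau$ be the convolution of $\sigma$ with a smooth compactly supported mollifier. Some such $\tau$ is not affine, since otherwise their limit $\sigma$ would be. The Riemann sums $\sum_j\kappa_j\sigma(x-x_j)$ of the convolution converge to $\tau$ locally uniformly, and such sums can be accumulated term by term in scratch registers. In either case we obtain a $\sigma$-program within $3\eta/4$ of $g$ on $E$.

\step{3}{From programs to MLPs}
Choose $a$ with $\sigma'(a)\ne0$. Turn each gate into one hidden layer, and pass every other register through that layer by
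\[
x\mapsto\frac{\sigma(a+rx)-\sigma(a)}{r\sigma'(a)} .
\]
This map tends to the identity locally uniformly as $r\to0$. Absorb all affine operations into the adjacent layers. For small $r$ the resulting MLP is within $\eta$ of $g$ on $E$. Its width is the number of registers and its depth is the number of gates. \qed

\appendix
\section{Supplementary Material}

\subsection{The Depth Bounds Require Time Regularity}

\begin{proposition}[No Rate for Arbitrary Continuous Paths]\label{prop:counter}
Let $\sigma$ be $\ReLU$, $\tanh$ or a polynomial, and let $(S_j)_{j\ge1}$ be any sequence of positive integers. There are a system satisfying \cite[Assumption 1]{HKLY} and a one-point set $K$ with the following property. For every $j$, no FF whose depth, width and decoding dimension are at most $S_j$ has $\cW_1$-error less than $2^{-j}$ on $Q$.
\end{proposition}

At $\varepsilon=2^{-j}$, the bounds from \cite{HKLY} in the first three rows of Table~\ref{tab} are $\exp(O(j2^j))$. Taking $S_j=\lceil\exp(4^j)\rceil$ shows that each of these rows fails without a condition on the paths.

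\begin{proof}
Let $d_X=d_Y=1$, $a_0=a_1=A_0=A_1=0$ and $b=B=(0,1)$. Let $Y_0=0$, and let $X_0$ be a standard normal variable independent of $W$. Then $H=1$ and $f(t,y)=\cN(y_t-y_0,1)$.

On a one-point domain the code of the path is constant and can be absorbed into the first bias of the MLP. For fixed layer sizes, the mean $\hat\mu(t)$ of the FF is then definable in the real exponential field, jointly in $t$, the weights and the atoms. This structure is o-minimal \cite{Wi}, so the sets in any definable family have a uniformly bounded number of connected components \cite[Chapter 3]{vdD}. Hence there is an integer $R_j$, independent of the path, such that $\{t\in[0,T]:\hat\mu(t)>0\}$ has at most $R_j$ components for every FF of the permitted size.

Let $y_0=0$. On $[2^{-j}T,2^{1-j}T]$, let $y$ run through $R_j+1$ full periods of a sine wave of amplitude $2^{-j}$. This path is continuous. Put $K=\{y\}$. A $\cW_1$-error less than $2^{-j}$ implies $|\hat\mu(t)-y_t|<2^{-j}$ for all $t$. Then $\hat\mu$ is positive at the $R_j+1$ crests and negative at the troughs between them, which is a contradiction.
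\end{proof}

\subsection{Uniformity of the Lipschitz Constant in Time}

\begin{remark}\label{rem:uniform}
In the system above, replace $b$ by $(0,b_2)$, where
\[
b_2(t,y)=\sum_{j\ge1}\ReLU\big(2^{-j}-4|y_0-2^{-j}|\big)\cos(4^jt).
\]
This coefficient is $4$-Lipschitz in $y$. It is Lipschitz in $t$ for each $y$, but not uniformly on compact sets. The mean is $\mu_t(y)=\int_0^tb_2\,dy$. The paths $y^j_t=2^{-j}(1+\sin4^jt)$ tend to $0$, while $\mu_T(y^j)\to T/2\ne0=\mu_T(0)$. So the uniformity in Assumption~\ref{ass:dyn}(ii) cannot be dropped if the filter is to be continuous.
\end{remark}

\end{document}
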